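\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}

\title{Exact Orienteering with One Time Window per Vertex\\ on Directed Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Orienteering Problem with time windows, a walk earns the profit of a
vertex by visiting it during its time window, and the total profit is to be
maximised. For directed cycles with $n$ vertices and one window per vertex,
Buchin, Hagedoorn, Li and Rehs gave a $(1+\eps)$-approximation in
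$n^{\Oh(1/\eps)}$ time and asked whether the problem is NP-hard.

We solve this problem exactly in polynomial time. For integer data with total
profit $\Pi$, and with arithmetic at unit cost, our deterministic algorithm takes
$n^{1+o(1)}\log\Pi$ time. The same bound holds for any number of walks from a
common start vertex. In particular, whether all profits can be collected is
decided in $n^{1+o(1)}$ time, where $\Oh(n^4)$ was known. The algorithm rests on
a min--max theorem: the maximum profit equals the minimum cost of a
transportation problem.

We also determine how far tractability reaches for a single walk. With two
windows per vertex, collecting all profits on a directed cycle is NP-complete.
With one window per vertex, on the subdivisions of any fixed directed graph $H$,
the problem is polynomial if no two cycles of $H$ share a vertex, and strongly
NP-hard otherwise.
\end{abstract}

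\section{Introduction}

A vehicle that serves customers with opening hours has to decide whom to serve
and where to wait. These decisions matter even when there is no choice of route,
as for a shuttle on a one-way ring road. Waiting for one customer may mean
missing the next, and a customer who is passed too early may or may not still be
there one round later.

An instance of the \emph{Orienteering Problem with one time window per vertex}
(OP-1TW) consists of a directed graph $G$ with $n$ vertices, edge costs $c$, a
start vertex $s$, a budget $B$, and a profit $\pi(v)$ and a time window
$[r_v,d_v]$ for every vertex $v$. Costs are travel times, and waiting is allowed.
A walk \emph{collects} $v$ if it visits $v$ at least once during its window. We
seek a walk from $s$ that ends by time $B$ and collects the largest total profit.
The \emph{covering} problem COP-1TW asks whether one walk can collect every
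vertex. We take these names from Buchin, Hagedoorn, Li and Rehs~\cite{BHLR}.

On general graphs the problem contains the Travelling Salesperson Problem, and
research has concentrated on approximation; see~\cite{BBCM,CKP} and, for recent
work on directed graphs, \cite{DirKTour,GST}. Without time windows, routing with
profits on paths, cycles and trees was studied by Angelelli et al.~\cite{ABST}.
With time windows, few graph classes are tractable. Tsitsiklis~\cite{Tsi} showed
that the covering problem is NP-complete on an undirected line, and Bar-Yehuda,
Even and Shahar~\cite{BES} gave an $\Oh(\log n)$-approximation for maximising the
number of customers served on a line.

The work closest to ours is~\cite{BHLR}; see also the thesis of
Hagedoorn~\cite{Hag}. Buchin et al.\ solve OP-1TW on directed paths in
$\Oh(n\log n)$ time and then turn to directed cycles. There they solve COP-1TW in
$\Oh(n^4)$ time, and OP-1TW in $\Oh(n^2\log n)$ time if every window is shorter
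than the cycle. Long windows are the obstacle, since a dynamic program has to
remember which of them were used in earlier rounds. For unrestricted windows they
obtain a $(1+\eps)$-approximation in $n^{\Oh(1/\eps)}$
time~\cite[Theorem~10]{BHLR} and leave the complexity of the exact problem open.
We know of no later improvement of these bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l||l|l|}
\hline
Graph & Problem & Buchin et al.~\cite{BHLR} & This paper\\ \hline\hline
Directed cycle & OP-1TW & $1+\eps$ in $n^{\Oh(1/\eps)}$
   & exact, $n^{1+o(1)}\log\Pi$, Thm.~\ref{thm:main}\\ \cline{2-4}
 & OP-1TW, $k$ walks & -- & exact, $n^{1+o(1)}\log\Pi$, Thm.~\ref{thm:main}\\ \cline{2-4}
 & COP-1TW & $\Oh(n^4)$ & $n^{1+o(1)}$, Cor.~\ref{cor:cover}\\ \cline{2-4}
 & covering is NP-hard & for three windows & for two windows, Thm.~\ref{thm:two}\\ \hline
Subdivision of & OP-1TW, disjoint cycles & -- & polynomial, Thm.~\ref{thm:disjoint}\\ \cline{2-4}
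a fixed digraph & OP-1TW, otherwise & -- & NP-hard, Thm.~\ref{thm:hard}\\ \hline
\end{tabular}
\caption{Earlier and new results. Data are integers, $\Pi$ is the total profit,
and arithmetic operations have unit cost.}
\label{tab:overview}
\end{table}

\medskip
We show that OP-1TW on directed cycles can be solved exactly, and for
polynomially bounded integer profits in almost-linear time
(Theorem~\ref{thm:main}; Table~\ref{tab:overview} gives an overview). At no extra
cost the algorithm handles $k$ walks from a common start vertex, where $k$ is
part of the input and each profit counts once. A second version needs
$\Oh(n^2\log^4 n)$ arithmetic operations whatever the profits are.

The idea is to describe a walk by counts instead of times. For each vertex we
record the number of visits before its release time and the number of visits up
to its deadline. The vertex is collected exactly if the two counts differ. The
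counts satisfy a system of difference constraints, and every integer solution of
that system can be turned back into a walk. This identifies OP-1TW with the dual
of a transportation problem (Theorem~\ref{thm:minmax}). Its cost matrix has up to
$n^2$ entries, but we realise it by a network with $\Oh(n\log n)$ arcs.

Reading an optimal vertex set off the potentials of a minimum-cost flow is a
classical technique. It appears in Frank's work on chains and
antichains~\cite{Frank}, in the coflow polyhedra of Cameron and
Edmonds~\cite{CE}, and in Seb\H{o}'s min--max relations for cyclically ordered
digraphs~\cite{Sebo}. Our way of splitting a solution among $k$ walks is in the
spirit of the integer decomposition theorem of Baum and Trotter~\cite{BT}, and
the sparse network uses standard divide and conquer for dominance~\cite{Bentley}.
What is new is that orienteering on a cycle, with windows of any length, has an
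exact formulation to which these tools apply.

\medskip
Both restrictions in our main result matter. Buchin et al.\ prove that covering a
directed cycle is NP-complete with several windows per vertex, and their
reduction uses three. We show that two suffice (Theorem~\ref{thm:two}). As for
the graph, we give a dichotomy for the subdivisions of any fixed directed graph
$H$. If the cycles of $H$ are vertex-disjoint, OP-1TW is polynomial
(Theorem~\ref{thm:disjoint}). Otherwise it is strongly NP-hard
(Theorem~\ref{thm:hard}); this covers, for example, two directed cycles with one
common vertex. Finally, OP-1TW on a directed cycle stays polynomial for
time-dependent travel times, as long as leaving later never means arriving
earlier (Proposition~\ref{prop:dynamic}).

\section{The Orienteering Problem with Time Windows}

As in~\cite{BHLR}, a \emph{walk} is a sequence $(u_0,t_0),\dots,(u_m,t_m)$ of
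vertices with integer time steps. We require $u_0=s$, $t_0\ge0$ and $t_m\le B$,
and that each $(u_p,u_{p+1})$ is an edge with $t_{p+1}\ge t_p+c(u_p,u_{p+1})$. It
collects $v$ if $u_p=v$ and $t_p$ lies in a window of $v$ for some $p$. A set of
$k$ walks collects the union of the sets collected by its members. We write
$\OPT_k$ for the maximum profit of $k$ walks. An algorithm reports a solution by
listing, for each walk, the vertices that it is to collect and their time steps.
Between them the walk follows shortest paths.

Unless stated otherwise, all data are non-negative integers, and
$\Pi=\max\{2,\sum_v\pi(v)\}$. Arithmetic operations, including integer division,
take unit time. All cycles are directed. The bracket $[\,\cdot\,]$ around a
statement is $1$ if the statement holds and $0$ otherwise.

We use three known algorithms for minimum-cost flow. Consider a network with $m$
arcs and $\nu=\Oh(m)$ nodes, whose demands and capacities are integers of
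absolute value at most $U\geq2$ and whose costs are integers of absolute value at
most $L\geq2$. An optimal flow can be found deterministically in
$m^{1+o(1)}\log U\log L$ time~\cite[Theorem~1.1]{vdB}. By a recent
preprint~\cite[Theorem~2.1]{Wice}, it can be found in $m\log^{\Oh(1)}(m+U+L)$
expected time. If there are no capacities and the costs are non-negative, then
$\Oh(\nu\log\nu\,(m+\nu\log\nu))$ arithmetic operations suffice, even for real
demands~\cite{Orlin}.

\subsection{Directed Cycle}

Let $G$ be the cycle $v_0,v_1,\dots,v_{n-1},v_0$ with $s=v_0$. We write $\pi_i$
and $[r_i,d_i]$ for the profit and the window of $v_i$. Let $C$ be the length of
the cycle and $x_i$ the distance from $v_0$ to $v_i$.

\subsubsection{Single Time Windows}\label{sec:single}

We unroll the cycle, so that \emph{position} $p\in\Z$ is a copy of
$v_{p\bmod n}$. For $p\le q$, let $F(p,q,t)$ be the time at which we reach
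position $q$ if we leave position $p$ at time $t$ and never wait. Up to and
including Lemma~\ref{lem:cap}, we use only the following properties of $F$.
\begin{itemize}
\item[(F1)] $F(p,p,t)=t$, and $F(q,q',F(p,q,t))=F(p,q',t)$ for $p\le q\le q'$.
\item[(F2)] $F(p,q,t)$ is non-decreasing in $q$ and in $t$.
\item[(F3)] $F(p+n,q+n,t)=F(p,q,t)$.
\end{itemize}

We first absorb the start vertex and the budget into the windows. Replace $r_i$
by $\max\{r_i,F(0,i,0)\}$ and $d_i$ by $\min\{d_i,B\}$. This removes only times
at which no walk can be at $v_i$. We also allow an instance to prescribe a vertex
$z$, reachable from $s$ within the budget, at which all walks must end. In that
case we replace $d_i$ by $\min\{d_i,B-\mathrm{dist}(v_i,z)\}$. After these
changes, let
\[
  J=\{i : r_i\le d_i \text{ and } \pi_i>0\}
\]
be the set of \emph{customers}. The other vertices contribute no profit, and we
assume $J\ne\emptyset$.

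For $i,j\in J$ define
\begin{equation}\label{eq:ell}
 \ell(i,j)=\min\{m\in\Z : j+mn\ge i \text{ and } F(i,j+mn,r_i)>d_j\},
\end{equation}
with $\min\emptyset=\infty$. Thus, if we leave $v_i$ at its release time in round
$0$ and never wait, then $\ell(i,j)$ is the first round in which we come too late
for $v_j$. Note that $\ell(i,j)\ge0$, and that $\ell(i,i)\ge1$ because
$r_i\le d_i$. The next two lemmas translate between walks and round numbers.

\begin{lemma}\label{lem:count}
For every walk there are integers $a_i\le b_i$, $i\in J$, such that $a_i<b_i$
whenever the walk collects $v_i$, and $b_j-a_i\le\ell(i,j)$ for all $i,j\in J$.
\end{lemma}

\begin{proof}
The walk runs through the positions $0,1,2,\dots$. Let $\tau(p)$ be its time step
at position $p$, and put $\tau(p)=\infty$ if it ends before $p$. Define
\[
 a_i=|\{m\ge0:\tau(i+mn)<r_i\}|,\qquad b_i=|\{m\ge0:\tau(i+mn)\le d_i\}|.
\]
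Then $b_i-a_i$ is the number of visits to $v_i$ inside its window.

Fix $i,j\in J$ with $m=\ell(i,j)<\infty$, and let $p=i+a_in$ and $q=j+(a_i+m)n$.
By~\eqref{eq:ell} we have $q\ge p$. Since $\tau$ is non-decreasing,
$\tau(p)\ge r_i$. With (F2) and (F3),
\[
 \tau(q)\ \ge\ F(p,q,r_i)\ =\ F(i,j+mn,r_i)\ >\ d_j .
\]
Hence $b_j\le a_i+m$.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $S\subseteq J$, and let $a_i$, $i\in S$, be integers with
$a_j-a_i<\ell(i,j)$ for all $i,j\in S$. Then one walk collects all customers in
$S$. It takes them in increasing order of $i+a_in$, each as early as possible.
\end{lemma}

\begin{proof}
Assume $S\neq\emptyset$. The positions $p_i=i+a_in$ are distinct. We go through
$S$ in increasing order of $p_i$. The first customer $j$ gets the time step
$t_j=r_j$. Any other customer $j$, with predecessor $h$, gets
$t_j=\max\{r_j,F(p_h,p_j,t_h)\}$. So consecutive time steps leave enough time for
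travelling, and $t_j\ge r_j$.

To see that $t_j\le d_j$, let $i$ be the last customer with $p_i\le p_j$ and
$t_i=r_i$. Put $m=a_j-a_i$. By (F1) and (F3),
\[
  t_j=F(p_i,p_j,r_i)=F(i,j+mn,r_i).
\]
We have $j+mn\ge i$ and $m<\ell(i,j)$, so $t_j\le d_j$ by~\eqref{eq:ell}.

Because of the way we shortened the windows, the first customer can be reached
from $s$ by its release time. For the same reason, after the last customer the
walk can end by time $B$, at $z$ if this is required.
\end{proof}

For $k\ge1$ walks, define the $J\times J$ matrix $M$ by
\[
 M(i,i)=1,\qquad M(i,j)=k\,\ell(i,j)\quad\text{for } i\ne j .
\]
The diagonal will ensure that each profit counts only once. Let $\val(M)$ be the
optimum of the transportation problem
\begin{equation}\label{eq:primal}
 \min\Big\{\sum_{i,j\in J}M(i,j)f_{ij}\ :\ f\ge0,\ \
 \sum_{j}f_{ij}=\sum_{j}f_{ji}=\pi_i\ \text{ for all } i\in J\Big\},
\end{equation}
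in which variables of infinite cost are omitted. It is feasible, as we may put
$f_{ii}=\pi_i$, and it is bounded below by $0$. Its dual is
\begin{equation}\label{eq:dual}
 \max\Big\{\sum_{i\in J}\pi_i(b_i-a_i)\ :\ b_j-a_i\le M(i,j)
 \ \text{ for all } i,j\in J\Big\}.
\end{equation}
The constraint matrix of~\eqref{eq:dual} is totally unimodular and its right-hand
side is integral. So~\eqref{eq:dual} has an integer optimal solution, of value
$\val(M)$.

\begin{theorem}\label{thm:minmax}
For OP-1TW on a directed cycle with arbitrary non-negative real profits, and for
every $k\ge1$, we have $\OPT_k=\val(M)$. Every integer solution
of~\eqref{eq:dual} yields $k$ walks whose profit is at least its value. Finding
them takes $\Oh(n\log n)$ time and $\Oh(n)$ evaluations of $F$.
\end{theorem}

\begin{proof}
Take $k$ optimal walks, apply Lemma~\ref{lem:count} to each, and add up the
resulting vectors. We obtain integers $a_i\le b'_i$ with
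$b'_j-a_i\le k\,\ell(i,j)$ for all $i,j$, and with $a_i<b'_i$ for every collected
customer $i$. Put $b_i=\min\{b'_i,a_i+1\}$. Then $(a,b)$ is feasible
for~\eqref{eq:dual}. Moreover $b_i-a_i\ge0$ for all customers, and $b_i-a_i=1$
for the collected ones. Hence $\val(M)\ge\OPT_k$.

Conversely, let $(a,b)$ be an integer solution of~\eqref{eq:dual}, and let
$S=\{i\in J:b_i-a_i=1\}$. Outside $S$ we have $b_i-a_i\le0$, so the profit of $S$
is at least the value of $(a,b)$. For distinct $i,j\in S$,
\[
  a_j-a_i=b_j-a_i-1<k\,\ell(i,j).
\]
The inequality $a_j-a_i<k\,\ell(i,j)$ also holds for $i=j$, since
$\ell(i,i)\ge1$. Now split $S$ into $k$ classes according to $a_i\bmod k$. If $i$
and $j$ lie in the same class, then
\[
  \lfloor a_j/k\rfloor-\lfloor a_i/k\rfloor=(a_j-a_i)/k<\ell(i,j).
\]
By Lemma~\ref{lem:walk}, each class is collected by one walk, which is found by
sorting the class. Taking $(a,b)$ optimal gives $\OPT_k\ge\val(M)$.
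\end{proof}

For unit profits, Theorem~\ref{thm:minmax} says that the largest number of
customers that can be collected is the minimum of $\sum_iM(i,\phi(i))$ over all
permutations $\phi$ of $J$.

The theorem already gives a polynomial-time algorithm. To make it fast, we first
show that large costs can be truncated.

\begin{lemma}\label{lem:cap}
If $\min\{M(i,j),n\}\le M'(i,j)\le M(i,j)$ for all $i,j\in J$, then
$\val(M')=\val(M)$.
\end{lemma}

\begin{proof}
Clearly $\val(M')\le\val(M)$, and $M'(i,i)=1$. An optimal solution $f$ for $M'$
is a circulation on $J$, so it decomposes into simple cycles and loops. Suppose
one of these cycles uses a pair $(i,j)$ with $M'(i,j)\ne M(i,j)$. Then
$M'(i,j)\ge n$, so the cycle costs at least $n$ per unit of flow. Replace it by
the loops at its vertices, which together cost at most $n$ per unit. After doing
this for all such cycles, $f$ is still optimal for $M'$, and it has the same cost
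for $M$.
\end{proof}

Next we encode the costs by a sparse network. Here we use that travel times are
constant.

\begin{lemma}\label{lem:network}
Let $C>0$. In $\Oh(n\log^2n)$ time we can construct a network with $\Oh(n\log n)$
nodes and arcs, with arc lengths in $\{0,\dots,n\}$, and with a source $i^+$ and
a sink $i^-$ for every $i\in J$, such that the distance $M'(i,j)$ from $i^+$ to
$j^-$ satisfies $\min\{M(i,j),n\}\le M'(i,j)\le M(i,j)$.
\end{lemma}

\begin{proof}
Put $\rho_i=r_i-x_i$ and $\delta_i=d_i-x_i$. The first condition
in~\eqref{eq:ell} says $m\ge[i>j]$. As $F(i,j+mn,r_i)=r_i+x_j-x_i+mC$, the second
says $m\ge\lfloor(\delta_j-\rho_i)/C\rfloor+1$. The latter bound is at most $0$
if $\delta_j<\rho_i$, and at least $1$ otherwise. Therefore
\begin{equation}\label{eq:cases}
 \ell(i,j)=
 \begin{cases}
  [\,i>j\,] & \text{if } \delta_j<\rho_i,\\[2pt]
  \lfloor\delta_j/C\rfloor-\lfloor\rho_i/C\rfloor
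   +[\,\rho_i\bmod C\le\delta_j\bmod C\,] & \text{if } \rho_i\le\delta_j.
 \end{cases}
\end{equation}

We call the sources and sinks \emph{terminals}. Given an ordered set of
terminals, a \emph{ring} has one new node for each of them. An arc of length $0$
leads from each of these nodes to the next, and an arc of length $1$ leads from
the last to the first. Each source has a \emph{connector} arc to its ring node,
and each sink has a connector arc from its ring node. Apart from the two
connectors, the path from $i^+$ through the ring to $j^-$ has length $0$ if $i^+$
precedes $j^-$, and length $1$ otherwise.

Give $i^+$ the key $\rho_i$ and $j^-$ the key $\delta_j$. Sort all terminals by
increasing key, with sources first in case of a tie. Then $i^+$ precedes $j^-$ in
this list if and only if $\rho_i\le\delta_j$. Split the list into a first half
$L_1$ and a second half $L_2$, and let $\kappa$ be the last key in $L_1$. We
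build two rings.
\begin{enumerate}
\item The first ring is on the sources in $L_2$ and the sinks in $L_1$, ordered
by increasing customer index. These indices are distinct, because $i^+$ precedes
$i^-$ in the list. All connectors have length $0$.
\item The second ring is on the sources in $L_1$ and the sinks in $L_2$, ordered
by decreasing residue of the key modulo $C$, with sinks first in case of a tie.
The connector of $i^+$ has length
$\lfloor\kappa/C\rfloor-\lfloor\rho_i/C\rfloor\ge0$. The connector of $j^-$ has
length $\lfloor\delta_j/C\rfloor-\lfloor\kappa/C\rfloor\ge0$.
\end{enumerate}
The two rings realise the two cases of~\eqref{eq:cases}. So if $i^+$ and $j^-$
lie in different halves, they share a ring, and the path through it has length
$\ell(i,j)$. We recurse on $L_1$ and $L_2$ until single terminals remain.

Each pair $i^+,j^-$ is separated once, and thus shares exactly one ring. Sources
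have no incoming arcs and sinks have no outgoing arcs, so no path uses two rings.
Hence the distance from $i^+$ to $j^-$ is $\ell(i,j)$. On each of the
$\Oh(\log n)$ levels of the recursion, a terminal contributes at most one node
and two arcs, and sorting takes $\Oh(n\log n)$ time in total.

Now multiply all lengths by $k$ and add an arc $(i^+,i^-)$ of length $1$ for
every $i\in J$. As $k\,\ell(i,i)\ge1$, the distances become $M(i,j)$. Finally,
reduce every length above $n$ to $n$. No path gets longer, and a path that gets
shorter still has length at least $n$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider OP-1TW on a directed cycle with integer data, for any number $k\geq1$ of
walks with a common start vertex and, optionally, a common end vertex. An optimal
solution can be computed
\begin{enumerate}
\item[(a)] deterministically in $n^{1+o(1)}\log\Pi$ time, and
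\item[(b)] deterministically with $\Oh(n^2\log^4n)$ arithmetic operations, even
if the profits are arbitrary non-negative reals.
\end{enumerate}
\end{theorem}

\begin{proof}
If $C=0$, one walk collects all customers in the order of their release times.
So let $C>0$, and take the network of Lemma~\ref{lem:network}. Give $i^+$ the
supply $\pi_i$ and $i^-$ the demand $\pi_i$, and impose no capacities. A
minimum-cost flow $g$ has cost $\val(M')$, which is $\val(M)$ by
Lemma~\ref{lem:cap}.

The residual network of $g$ contains all arcs, and the reverse of every arc that
carries flow, with negated length. It has no negative cycle. Add a root with an
arc of length $0$ to every node, and let $y(w)\in\Z$ be the distance from the
root to $w$. For every arc $(w,w')$ of the original network, $y(w')-y(w)$ is at
most its length, with equality if it carries flow. Put $a_i=y(i^+)$ and
$b_i=y(i^-)$. Summing the inequalities along a shortest path gives
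$b_j-a_i\le M'(i,j)\le M(i,j)$. Summing the equalities with the weights $g$ shows
that $\sum_i\pi_i(b_i-a_i)$ is the cost of $g$. So $(a,b)$ is an integer optimal
solution of~\eqref{eq:dual}. Theorem~\ref{thm:minmax} turns it into optimal walks
in $\Oh(n\log n)$ time, since $F$ can be evaluated in constant time from the
$x_i$. It remains to compute $g$ and $y$.

For (b), we find $g$ with Orlin's algorithm~\cite{Orlin} and $y$ with the
Bellman--Ford algorithm. With $\Oh(n\log n)$ nodes and arcs, this takes
$\Oh(n^2\log^4n)$ operations.

For (a), we give every arc the capacity $\Pi$. This does not change the optimum,
as some optimal flow is a sum of paths from sources to sinks. All lengths are at
most $n$, so the algorithm of~\cite{vdB} finds $g$ in $n^{1+o(1)}\log\Pi$ time.
To obtain $y$, we call it once more, to send one unit from the root to every
other node of the residual network, with capacities equal to the number of nodes.
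The cost of any such flow is $\sum_wy(w)$ plus its cost under the non-negative
reduced lengths $\mathrm{length}(w,w')+y(w)-y(w')$. A shortest-path tree attains
$\sum_wy(w)$, so an optimal flow uses only arcs of reduced length $0$. Every node
can be reached from the root along arcs that carry flow. A graph search along
these arcs therefore determines $y$.
\end{proof}

With the algorithm of~\cite{Wice} in place of~\cite{vdB}, the same two flow
computations take $n\log^{\Oh(1)}(n+\Pi)$ expected time.

\begin{corollary}\label{cor:cover}
On a directed cycle, COP-1TW can be solved deterministically in $n^{1+o(1)}$
time. Within the same bound we can find the least number of walks from $s$ that
together collect every vertex, or report that no number suffices.
\end{corollary}

\begin{proof}
Use unit profits. Then $k$ walks collect every vertex if and only if $\OPT_k=n$.
If any number of walks suffices, then $n$ walks do. So we can apply
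Theorem~\ref{thm:main} in a binary search over $k\le n$.
\end{proof}

\subsubsection{Two Time Windows}

The reduction in~\cite[Theorem~11]{BHLR} gives each variable of a formula a
period of time, and each clause a vertex with one window per literal. We keep
this layout and save one window: a window that reaches from one round into the
next can stand for two literals.

\begin{theorem}\label{thm:two}
Deciding whether one walk collects all vertices of a directed cycle is
NP-complete, even with unit edge costs and at most two time windows per vertex.
\end{theorem}

\begin{proof}
The order in which the vertices are collected, together with their time steps, is
a certificate. For hardness we reduce from Monotone 3SAT, in which the literals
of each clause are all positive or all negative, and which is
NP-complete~\cite{Gold}. List the positive clauses first. Then replace each
clause $(\lambda_1\vee\lambda_2\vee\lambda_3)$ by
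\[
 (z\vee\lambda_1),\qquad(y\vee\neg z\vee\lambda_2),\qquad(\neg y\vee\lambda_3),
\]
in this order, with new variables $y$ and $z$. Some choice of $y$ and $z$
satisfies these three clauses if and only if one of the $\lambda_i$ is true. In
the new list, all positive occurrences of a variable come in earlier clauses than
all of its negative occurrences. Number the variables $0,\dots,\nu-1$ so that
each $z$ directly follows its $y$.

The cycle consists of \emph{checkpoints} $v_0,\dots,v_\nu$, followed by one
vertex per clause in the order of the list. Checkpoint $v_e$ can be collected
only at time $e(n+2)$, and $B=\nu(n+2)$. A walk that collects all checkpoints
traverses either $1$ or $n+1$ edges between collecting $v_e$ and collecting
$v_{e+1}$. In the first case it visits no clause vertex. In the second case it
has one spare time unit, and it visits each clause vertex $v_j$ once, at time
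\[
 \mathrm{early}(e,j)=e(n+1)+j\qquad\text{or}\qquad\mathrm{late}(e,j)=e(n+1)+j+1 .
\]
We allow $v_j$ to be collected at $\mathrm{late}(e,j)$ if its clause contains the
variable $e$ positively, and at $\mathrm{early}(e,j)$ if it contains $e$
negatively. For a clause $(y\vee\neg z\vee\lambda_2)$, we merge two of its three
time points into the window $[\mathrm{late}(y,j),\mathrm{early}(y+1,j)]$. This
window contains no other time of the form $\mathrm{early}(e,j)$ or
$\mathrm{late}(e,j)$. Now each vertex has at most two windows.

Given a satisfying assignment, traverse $n+1$ edges for every variable $e$. Spend
the spare unit before all clause vertices if $e$ is true, and after them if $e$
is false. This collects every vertex.

Conversely, suppose a walk collects every vertex. Set $e$ to true if and only if
some $v_j$ whose clause contains $e$ positively is visited at
$\mathrm{late}(e,j)$. This satisfies every clause that is collected at a late
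time. If $v_j$ is collected at $\mathrm{early}(e,j)$, then the spare unit has not
been spent yet, so every preceding clause vertex $v_{j'}$ was visited at
$\mathrm{early}(e,j')$. These include all positive occurrences of $e$. Hence $e$
is false, and the clause of $v_j$ is satisfied.
\end{proof}

\subsection{Graphs with Disjoint Cycles}

We return to one window per vertex and consider one walk in a more general
directed graph. A \emph{subdivision} of a directed graph $H$, which may have
loops and parallel edges, is obtained by replacing edges with directed paths.
Edge costs and the start vertex are part of the instance. The cycles of a graph
are pairwise vertex-disjoint exactly if each strongly connected component is a
single vertex or a cycle. In this case we can apply Theorem~\ref{thm:main} to one
component at a time.

\begin{theorem}\label{thm:disjoint}
Consider OP-1TW with one walk on a directed graph $G$ whose cycles are pairwise
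vertex-disjoint.
\begin{enumerate}
\item[(a)] The problem can be solved in time polynomial in the input size and
$\Pi$, and it has a fully polynomial-time approximation scheme.
\item[(b)] If $G$ is a subdivision of a fixed graph $H$, the problem can be
solved in polynomial time for arbitrary integer profits.
\end{enumerate}
\end{theorem}

\begin{proof}
For $u$ and $v$ in the same component, let $\Phi(u,t,v,t')$ be the largest profit
of a walk inside this component that starts at $u$ no earlier than $t$ and ends
at $v$ no later than $t'$. Put $\Phi=-\infty$ if there is no such walk. For a
single vertex $\Phi$ is trivial to compute. For a cycle we shift time by $t$ and
use Theorem~\ref{thm:main} with a prescribed end vertex. The value $\Phi$ is
non-increasing in $t$ and non-decreasing in $t'$. A walk never returns to a
component that it has left, so its profit is the sum of the profits of its
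pieces.

(a) For $0\le P\le\Pi$, let $T(v,P)\leq B$ be the earliest time at which a walk
with profit at least $P$ can end at $v$. Let $T_{\mathrm{in}}(u,P)$ be the
earliest time at which a walk can enter the component of $u$ at $u$, having
collected at least $P$ in earlier components. Either value is $\infty$ if there
is no such walk. We have $T_{\mathrm{in}}(s,0)=0$. Every other value
$T_{\mathrm{in}}(u,P)$ is the minimum of $T(w,P)+c(w,u)$ over the edges $(w,u)$
that come from other components. Furthermore, $T(v,P)$ is the least $t'\le B$
such that
\[
 \Phi\big(u,T_{\mathrm{in}}(u,P'),v,t'\big)\ge P-P'
\]
for some $P'\le P$ and some $u$ in the component of $v$. It can be found by
binary search. We process the components in topological order. The optimum is
the largest $P$ for which some $T(v,P)$ is finite.

The approximation scheme uses the usual rounding. Try every value $\pi^*>0$ for
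the largest profit that an optimal walk collects, and set larger profits to $0$.
Round the others down to multiples of $\eta\pi^*/n$, where $\eta=\eps/(1+\eps)$.
In these units the total profit is at most $n^2/\eta$. For the right $\pi^*$,
rounding loses at most $\eta\pi^*\le\eta\,\OPT_1$, which gives a
$(1+\eps)$-approximation.

(b) Some optimal walk follows shortest paths between the vertices that it
collects and waits only until release times. It has at most $n^2$ edges. So all
of its time steps lie in the set $\Theta$ of numbers $r+\lambda\le B$, where $r$
is $0$ or a release time, and $\lambda$ is the total cost of a sequence of at
most $n^2$ consecutive edges in $G$.

Let $H$ have $h$ edges. Suppose we know the two end vertices of such a sequence,
and how often it uses the first edge of each of the $h$ paths that replace the
edges of $H$. Then flow conservation at the inner vertices of these paths
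determines how often it uses every edge. Hence $\lambda$ takes at most
$n^2(n^2+1)^h$ values. For fixed $h$ we can list them in polynomial time, by
computing the set of possible costs for each end vertex and each number of edges
in turn.

Now form a graph with nodes $(u,t)_{\mathrm{in}}$ and $(u,t)_{\mathrm{out}}$ for
$u\in V(G)$ and $t\in\Theta$. For $u,v$ in the same component, join
$(u,t)_{\mathrm{in}}$ to $(v,t')_{\mathrm{out}}$ with weight $\Phi(u,t,v,t')$ if
this is finite. For each edge $(v,u)$ between different components, join
$(v,t)_{\mathrm{out}}$ to $(u,t')_{\mathrm{in}}$ with weight $0$ if
$t'\ge t+c(v,u)$. This graph is acyclic. Each path from $(s,0)_{\mathrm{in}}$
gives a walk whose profit is at least its weight, and the optimal walk above
gives a path of weight at least $\OPT_1$. So a longest path yields an optimal
walk.
\end{proof}

\subsection{Graphs with Intersecting Cycles}

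We now show that two cycles with a common vertex make the problem hard. One cycle
will store a supply of spare time, which can be spent on trips around the other.
We isolate the underlying choice as the \emph{Token Problem}. Its input is an
integer $N\ge1$, a finite set $\Sigma$ of non-negative integers called
\emph{slots}, and a family $\mathcal I$ of intervals of non-negative integers,
with all numbers in unary. It asks for a set $Z\subseteq\Sigma$ that meets every
interval in $\mathcal I$ and whose elements are pairwise distinct modulo $N$.
Each residue class acts as a token that can be used once.

\begin{lemma}\label{lem:token}
The Token Problem is NP-hard.
\end{lemma}

\begin{proof}
Satisfiability is NP-hard when every variable occurs at most three
times~\cite{Tovey}. After eliminating variables that occur with only one sign,
and negating variables where necessary, each variable has at most two positive
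occurrences and one negative occurrence. Let the variables be $0,\dots,\nu-1$,
number the clauses $1,2,\dots$, and put $N=3\nu$. Assign the residues $3x$ and
$3x+2$ to the positive occurrences of $x$, one to each, and the residue $3x+1$ to
its negative occurrence. The set $\Sigma$ consists of $0,\dots,N-1$ and of the
slot $\gamma N+e$ for each occurrence with residue $e$ in clause $\gamma$. The
intervals are $[3x,3x+1]$ and $[3x+1,3x+2]$ for each variable $x$, and
$[\gamma N,\gamma N+N-1]$ for each clause $\gamma$.

Given a satisfying assignment, put $3x+1$ into $Z$ if $x$ is true, and put $3x$
and $3x+2$ into $Z$ if $x$ is false. For each clause add the slot of one true
literal. This meets all intervals and repeats no residue.

Conversely, given $Z$, let $x$ be true if and only if $3x+1\in Z$. Consider a
slot of $Z$ in the interval of a clause. If its residue is $3x+1$, then
$3x+1\notin Z$ and $x$ is false. If its residue is $e\in\{3x,3x+2\}$, then
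$e\notin Z$, so one of the intervals of $x$ forces $3x+1\in Z$, and $x$ is true.
In both cases the clause is satisfied.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $H$ be a fixed directed graph in which two distinct cycles share a vertex.
Then OP-1TW on subdivisions of $H$ is strongly NP-hard, even with unit edge costs
and unit profits. If $H$ is also strongly connected, then COP-1TW on subdivisions
of $H$ is strongly NP-complete, even with unit edge costs.
\end{theorem}

\begin{proof}
Some strongly connected component of $H$ contains a vertex $s$ with two outgoing
edges $e_1,e_2$ inside the component. We take $s$ as the start vertex, subdivide
only $e_1$ and $e_2$, and give every edge cost $1$. Let $(N,\Sigma,\mathcal I)$
be an instance of the Token Problem, and let $m^*$ be the largest number that
occurs in $\Sigma$ or in an interval. Put
\begin{gather*}
 \sigma(m)=N+m(2N+1),\qquad S=\sigma(m^*)+1,\\
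 \beta=|\mathcal I|+|V(H)|+1,\qquad D=2S+\beta+2,\qquad \alpha=(2N+1)D .
\end{gather*}
Subdivide $e_1$ so that a shortest cycle through it, the \emph{main cycle}, has
length $\alpha$. Subdivide $e_2$ so that a shortest cycle through it, the
\emph{side cycle}, has length $\beta$. These choices are independent, because a
shortest path back to $s$ uses no edge that leaves $s$. Such a path has fewer
than $|V(H)|$ edges. So $e_2$ gets at least $|\mathcal I|$ inner vertices, and
the vertices of the main cycle at distance $1,\dots,\alpha-|V(H)|$ from $s$ are
inner vertices of $e_1$. A \emph{position} $p\geq0$ stands for the vertex that
lies $p\bmod\alpha$ edges after $s$ on the main cycle.

\medskip\noindent\textbf{Construction.}
There are three kinds of \emph{special} vertices.

For $0\le j\le S$, \emph{checkpoint} $j$ lies at position $P_j=2jD+j+1$. For
$j<S$, we call the range from $P_j$ to $P_{j+1}$ \emph{stage} $j$. Its length is
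$2D+1<\alpha$, and its \emph{middle} is the position $\mu_j=(2j+1)D$. Its
\emph{slack} is $W_j=\beta$ if $j=\sigma(m)$ for some $m\in\Sigma$, and $W_j=1$
otherwise. Checkpoint $j$ has the window $[T_j,T_j]$, where
\[
 T_0=1,\qquad T_{j+1}=T_j+(2D+1)+W_j .
\]

For $0\le j<S-N$, \emph{link} $j$ lies at position $Q_j=P_j+S+1$. One round later
the same vertex has the position $Q_j+\alpha=\mu_{j+N}+S+2+j$. Thus
\begin{equation}\label{eq:order}
 P_j<Q_j<\mu_j\qquad\text{and}\qquad\mu_{j+N}<Q_j+\alpha<P_{j+N+1}.
\end{equation}
Link $j$ has the window
\[
 \big[\,T_j+(Q_j-P_j)+W_j,\ \ T_{j+N}+(Q_j+\alpha-P_{j+N})\,\big],
\]
which is non-empty since $T_{j+N}\ge T_j+(P_{j+N}-P_j)+W_j$.

Finally, each interval $[m,m']\in\mathcal I$ gets its own inner vertex of $e_2$,
with the window $[T_{\sigma(m)},T_{\sigma(m')+1}]$.

Modulo $D$, the positions of checkpoints and links are distinct numbers between
$1$ and $2S+1$. Hence they are distinct inner vertices of $e_1$. We will use two
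facts about $\sigma$. First, $\sigma(m)\equiv m\pmod N$. Second,
$\mu_{\sigma(m)}=(2m+1)\alpha$, so the middle of stage $\sigma(m)$ is the vertex
$s$. It is the only multiple of $\alpha$ in that stage.

We claim that one walk can collect all special vertices if and only if the token
instance has a solution.

\medskip\noindent\textbf{From a walk to a solution.}
Suppose a walk collects all special vertices. In its $(a+1)$st traversal of
$e_1$, we assign the position $a\alpha+p$ to its visit of the $p$th inner vertex.
Let $\tau(p)$ be the time step at position $p$. For visited positions $p<q$ we
have $\tau(q)-\tau(p)\ge q-p$. If the walk visits an inner vertex of $e_2$ in
between, then even $\tau(q)-\tau(p)\ge q-p+\beta$.

By induction, checkpoint $j$ is collected at position $P_j$. For $j=0$ this holds
because $T_0=1$. For the next checkpoint, the position $P_{j+1}-\alpha$ comes
before $P_j$, and the position $P_{j+1}+\alpha$ cannot be reached in time because
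$\alpha>W_j$. It follows that the \emph{delay}
\[
 \Delta_j(p)=\tau(p)-T_j-(p-P_j)
\]
is non-decreasing in stage $j$, from $\Delta_j(P_j)=0$ to
$\Delta_j(P_{j+1})=W_j$.

Consequently, the visit at $Q_j$ is no later than the release time of link $j$,
and the next visit to this vertex, at $Q_j+\alpha$, is no earlier than its
deadline. So link $j$ is collected if and only if
\begin{equation}\label{eq:link}
 \Delta_j(Q_j)=W_j\qquad\text{or}\qquad\Delta_{j+N}(Q_j+\alpha)=0 .
\end{equation}
In the first case we say that stage $j$ \emph{serves} the link, and in the second
that stage $j+N$ does. By~\eqref{eq:order}, stage $j$ serves link $j$ only if it
spends all its slack before its middle, and it serves link $j-N$ only if it
spends all its slack after its middle. As $W_j>0$, each stage serves at most one
link.

Call stage $j$ \emph{busy} if the walk visits an inner vertex of $e_2$ between
the times $T_j$ and $T_{j+1}$. This requires $W_j\ge\beta>1$, so $j=\sigma(m)$
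for some $m\in\Sigma$. The delay then is $0$ before $\mu_j$ and $\beta$ after it.
Hence a busy stage serves no link.

Let $Z=\{m\in\Sigma:\text{stage }\sigma(m)\text{ is busy}\}$. The vertex of an
interval $[m,m']$ is collected in one of the stages $\sigma(m),\dots,\sigma(m')$,
so $Z$ meets every interval. Suppose two elements of $Z$ are congruent modulo
$N$. Then there are busy stages $j$ and $j+qN$ with $q\ge1$. The $q$ links
$j,j+N,\dots,j+(q-1)N$ must be served by the $q-1$ stages $j+N,\dots,j+(q-1)N$,
which is impossible. So $Z$ is a solution.

\medskip\noindent\textbf{From a solution to a walk.}
Let $Z$ be a solution. The walk follows the main cycle and spends exactly $W_j$
extra time units in stage $j$, so it collects all checkpoints. Consider the
stages in one residue class modulo $N$. At most one of them is $\sigma(m)$ with
$m\in Z$. Call it $j^*$, and put $j^*=\infty$ if there is none. In a stage
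$j<j^*$ of the class, the walk waits directly after checkpoint $j$. In stage
$j^*$ it goes once around the side cycle on reaching $s$. In a stage $j>j^*$ it
waits directly before checkpoint $j+1$. For a link $j$ in the class, the first
condition of~\eqref{eq:link} holds if $j<j^*$, and the second holds if
$j\ge j^*$. Each interval contains some $m\in Z$, and its vertex is collected in
stage $\sigma(m)$. The walk ends at time $T_S$. This proves the claim.

\medskip\noindent\textbf{The remaining vertices.}
For OP-1TW, put $B=T_S$ and give all other vertices the window $[0,0]$. Among
them only $s$ can be collected, and the walk above collects it. So with unit
profits, the optimum exceeds the number of special vertices if and only if the
token instance has a solution. For COP-1TW with strongly connected $H$, put
$B=T_S+n^2$ and give all other vertices the window $[0,B]$. They can then all be
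collected after time $T_S$. All numbers are polynomial in the size of the token
instance, and COP-1TW is in NP by the certificate used in Theorem~\ref{thm:two}.
\end{proof}

Theorems~\ref{thm:disjoint} and~\ref{thm:hard} together give the dichotomy.

\begin{corollary}
For every fixed directed graph $H$, OP-1TW with one walk on subdivisions of $H$
is solvable in polynomial time if the cycles of $H$ are pairwise vertex-disjoint,
and is strongly NP-hard otherwise.
\end{corollary}

\section{The Orienteering Problem on Dynamic Cycles}

Buchin et al.~\cite{BHLR} also study dynamic graphs, in which the time windows
belong to the edges instead of the vertices. On a directed cycle we can allow
both kinds at once. More generally, let every edge $e$ have a non-decreasing
\emph{arrival function} $A_e$ on $\Z_{\geq0}\cup\{\infty\}$ with $A_e(t)\ge t$. A
walk that is at the tail of $e$ at time $t$ may be at its head at any time
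$t'\ge A_e(t)$. For an edge with time windows, $A_e(t)$ is the earliest arrival
over all permitted departures at time $t$ or later.

\begin{proposition}\label{prop:dynamic}
On a directed cycle with non-decreasing arrival functions, OP-1TW with any number
of walks from a common start vertex, and with no prescribed end vertex, can be
solved with $\Oh(n^3)$ evaluations of arrival functions and $\Oh(n^3\log n)$
further operations.
\end{proposition}

\begin{proof}
Let $F(p,q,\cdot)$ be the composition of the arrival functions between the
positions $p$ and $q$. It satisfies (F1)--(F3), so Theorem~\ref{thm:minmax} and
Lemma~\ref{lem:cap} apply. For each customer $i$, simulate $n+1$ rounds without
waiting, starting from $v_i$ at time $r_i$. This takes $\Oh(n^3)$ evaluations in
total. It determines $\min\{\ell(i,j),n\}$, and hence
$M'(i,j)=\min\{M(i,j),n\}$, for all $i,j$.

Solve the transportation problem for $M'$ with Orlin's algorithm in
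$\Oh(n^3\log n)$ operations, and compute integer potentials as in the proof of
Theorem~\ref{thm:main}(b). They form an optimal solution of~\eqref{eq:dual}, from
which Theorem~\ref{thm:minmax} gives the customers of each walk and their order.
Going directly from each customer to the next, without extra rounds, never
arrives later. So the time steps can be computed with $\Oh(n^2)$ further
evaluations.
\end{proof}

\section{Conclusion and Open Problems}

On a directed cycle with one time window per vertex, orienteering is the dual of
a transportation problem. This replaces an approximation scheme by an exact
algorithm, which runs in almost-linear time for polynomially bounded integer
profits. A second window per vertex, or a second cycle that meets the first,
makes the problem NP-hard.

Our fastest bounds rely on general algorithms for minimum-cost flow, although the
costs in~\eqref{eq:cases} are highly structured. Is there a simple combinatorial
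algorithm with $n\log^{\Oh(1)}n$ operations for arbitrary profits? On the hard
side, it remains to determine how well OP-1TW can be approximated on two directed
cycles with a common vertex. Finally, our dichotomy is stated for one walk, and
we leave open which fixed graphs are tractable when the number of walks is part
of the input.

\end{document}
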